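# Hidden Orientation Dynamics of Adaptive Headway Control for Unicycle Fleet Steering and Periodic Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Headway control replaces a unicycle by a fully actuated point ahead of it and leaves the orientation as a hidden state. For a fixed headway distance, Foote's theorem says that every path of this point changes the orientation by a Möbius transformation. İşleyen, van de Wouw and Arslan made the headway distance proportional to the distance to the goal. We ask what such adaptation does to the hidden orientation. We consider all smooth headway distances that depend only on position, have slope uniformly below one, and vanish at the boundary of their connected domain. Unless the distance is constant, we prove that closed headway paths approximate every orientation-preserving circle diffeomorphism. Hence one broadcast command steers any number of identical unicycles with a common headway point between any two sets of distinct orientations in the same cyclic order. A periodic command can have any number of attracting responses, and for analytic nonconstant distances a generic one has at least one. We also give a curvature bound that ensures a unique attracting response, and an orientation-dependent headway distance that retains both exact goal convergence and the Möbius property.

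## I. Introduction

A common way to control a differential drive robot is to command the velocity of a headway point in front of it [1]. Any path designed for a point robot can then be executed. The command has two components and the unicycle has three states, so the orientation evolves on its own. It determines where the robot body is and whether the robot drives forward or backward.

In this paper, we determine which changes of orientation a headway path can produce, up to arbitrarily small error, when the headway distance adapts to the robot's position. Under a slope bound and a boundary condition there are only two possibilities. A constant distance allows a three-parameter group of changes, and every other distance allows a dense group. We apply this result to fleet steering and periodic motion.

### A. Motivation and Relevant Literature

İşleyen, van de Wouw and Arslan [2] introduced the headway distance $\kappa\|x-x^*\|$, with $0<\kappa<1$, so that the robot position $x$ reaches the goal $x^*$ together with its headway point. Their linearizing feedback accepts any headway velocity, but their analysis concerns straight motion of the headway point towards the goal. The dual-headway extension [3] also concerns goal regulation. To our knowledge, the response to general headway paths has not been studied.

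For a fixed distance, the robot and its headway point are the rear and front wheels of a bicycle. Foote [4] proved that the map from initial to final orientation is Möbius; see also [5]. Recent results on closed bicycle tracks rest on this fact [6], [7]. It implies that four bicycles with a common front wheel conserve a cross-ratio. It also implies that a closed front track has at most one attracting periodic response, which closes after one lap.

The closest result beyond the Möbius setting is due to Glutsyuk and Rybnikov [8]. For $\dot\theta=v(\theta)+A+Bf(t)$ with analytic $v$, they show that a suitable forcing produces phase locking at every rational rotation number, unless $v$ is a single harmonic plus a constant. Agrachev and Sarychev [9] derive controllability of ensembles from Lie algebras of vector fields. Becker and Bretl [10] steer ensembles of unicycles whose model parameters differ.

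Our passage from Fourier modes and brackets to diffeomorphisms uses standard ideas, as in [8], [9]. The new work is to identify the Lie algebra for every admissible headway distance. This requires excluding hidden symmetries, and excluding Möbius structure in every possible angular coordinate.

### B. Contributions and Organization of the Paper

Section II describes the orientation dynamics. Section III proves the main result, a converse to Foote's theorem for admissible position-dependent distances (Proposition 1). Section IV gives the applications and two ways to recover simple behavior. Section V concludes.

Throughout, the headway distance law, including its goal, is fixed in time. Our results do not affect the convergence and safety guarantees of [2].

## II. Orientation Dynamics under Headway Control

In this section, we specify the headway distances under study and collect the geometric properties of their orientation dynamics.

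### A. Admissible Headway Distances

A unicycle with position $x\in\mathbb R^2$ and orientation $\theta\in S^1=\mathbb R/2\pi\mathbb Z$ obeys
$$\dot x=ve,\qquad \dot\theta=\omega,$$
where $e=(\cos\theta,\sin\theta)$. We write $n=(-\sin\theta,\cos\theta)$.

Let $\mathcal F\subseteq\mathbb R^2$ be nonempty, open and connected. A smooth function $\varepsilon:\mathcal F\to(0,\infty)$ is an *admissible headway distance* if its extension by zero to $\mathbb R^2$ is $\kappa$-Lipschitz for some $\kappa<1$. Positive constants are admissible on $\mathbb R^2$. The distance of [2],
$$\varepsilon(x)=\kappa\|x-x^*\|,\qquad \mathcal F=\mathbb R^2\setminus\{x^*\},\tag{1}$$
is admissible, nonconstant and real analytic.

The headway point is $h=x+\varepsilon(x)e$. We use the abbreviations
$$a=e\cdot\nabla\varepsilon,\qquad b=n\cdot\nabla\varepsilon,\qquad w=1+a,\qquad Q=e^{\mathrm T}(\nabla^2\varepsilon)e.$$

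**Lemma 1** *(Headway Coordinates)* For admissible $\varepsilon$, the map $(x,\theta)\mapsto(h,\theta)$ is a diffeomorphism of $\mathcal F\times S^1$. The function $E(h,\theta):=\varepsilon(x)$ satisfies
$$\frac{\varepsilon(h)}{1+\kappa}\le E(h,\theta)\le\frac{\varepsilon(h)}{1-\kappa}.\tag{2}$$

*Proof.* See Appendix A. ∎

### B. Orientation Transport and Return Maps

Since $\dot h=vwe+\omega\varepsilon n$, a commanded headway velocity is realized by $v=e\cdot\dot h/w$ and
$$\omega=\dot\theta=\frac{n\cdot\dot h}{E(h,\theta)}.\tag{3}$$

For a piecewise smooth path $\gamma$ in $\mathcal F$, the *transport map* $P_\gamma$ sends the initial value of $\theta$ in (3) to its final value. It belongs to the group $\mathrm{Diff}_+(S^1)$ of orientation-preserving circle diffeomorphisms, which we give the $C^\infty$ topology. For a closed path we call it the *return map*.

Transport does not depend on the parametrization, and reversing a path inverts it. Thus, for connected open $U\subseteq\mathcal F$, the loops in $U$ based at $h_0$ give a group $G(U,h_0)$ of return maps. Different base points give conjugate groups.

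We use two standard facts about differential equations. The map $P_\gamma$ depends continuously on $(\gamma(0),\dot\gamma)\in\mathbb R^2\times L^1$. If $\varepsilon$ is analytic, it depends analytically on parameters that enter $\gamma$ affinely.

In complex notation, with $\zeta=\exp(i\theta)$, equation (3) reads
$$\dot\zeta=\frac{\dot h-\dot{\bar h}\,\zeta^2}{2E}.\tag{4}$$
If $E$ does not depend on $\theta$, this is a Riccati equation and transport is Möbius. For constant $E$ this is Foote's theorem.

For the distance (1), let $\beta$ be the angle from $x^*-h$ to $e$. Solving $E=\kappa\|h-Ee-x^*\|$ gives
$$E=\frac{\kappa\|h-x^*\|}{\sqrt{1-\kappa^2\sin^2\beta}-\kappa\cos\beta}.$$
So (4) is no longer a Riccati equation in $\zeta$. This alone proves little, because it might become one in another coordinate. Section III-B contains an example where that happens.

### C. Geometric Properties of Orientation Transport

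In this part $\varepsilon$ is admissible. In the coordinates $(x,\theta)$, let $\partial_e=e\cdot\nabla_x$ and $\partial_n=n\cdot\nabla_x$. For $u\in\mathbb R^2$, define the vector fields
$$H_u=\frac{u\cdot e}{w}\,\partial_e+\frac{u\cdot n}{\varepsilon}\,\partial_\theta,\qquad V=\partial_\theta-\varepsilon\,\partial_n+\frac{\varepsilon b}{w}\,\partial_e,\qquad K=\frac{V}{\varepsilon^2w}.\tag{5}$$
The field $H_u$ moves the headway point with velocity $u$. The field $V$ is differentiation in $\theta$ at fixed $h$. We write $H_1,H_2$ for the two coordinate directions.

**Lemma 2** *(Bracket Relations)* One has $V\varepsilon=-\varepsilon b/w$, $[H_1,H_2]=K$ and $[H_u,K]=f_uK$, where
$$f_u=(u\cdot e)\left(\frac1\varepsilon-\frac{Q}{w^2}\right)-\frac{2\,u\cdot\nabla\varepsilon}{\varepsilon w}.\tag{6}$$

*Proof.* See Appendix B. ∎

The field $K$ always points towards increasing $\theta$. Consequently, pushing a headway path to its right increases every final orientation.

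**Lemma 3** *(Monotone Transport)* Let $\gamma_\tau(s)$ be a smooth family of paths with fixed endpoints. If, at some $\tau$, the function $s\mapsto\det[\partial_\tau\gamma,\partial_s\gamma]$ is nonnegative and not identically zero, then $\partial_\tau P_{\gamma_\tau}(\theta)>0$ for all $\theta$.

*Proof.* See Appendix C. ∎

The next property is a counterpart of the goal alignment lemma of [2].

**Lemma 4** *(Alignment along Rays)* Let the headway point follow a ray with direction angle $\phi$ to infinity, or until the ray first meets $\partial\mathcal F$. Every initial orientation other than $\phi+\pi$ converges to $\phi$.

*Proof.* See Appendix D. ∎

Finally, $K$ determines a preferred angular coordinate over each headway point. Integrating at fixed $h$, set
$$\sigma(h,\theta)=\lambda(h)\int_0^\theta\varepsilon^2w\,d\theta',$$
where $\lambda(h)$ normalizes the full integral to $2\pi$. Then $K=\lambda(h)\partial_\sigma$. The function $V\sigma$ has mean one in $\theta$. Hence (2) and $1-\kappa\le w\le1+\kappa$ give the uniform bound
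$$0<V\sigma\le\left(\frac{1+\kappa}{1-\kappa}\right)^3.\tag{7}$$

## III. Return Maps of Adaptive Headway Control

In this section, we show that a group of return maps that is not dense forces a differential identity on $\varepsilon$. We then solve that identity.

We call $U$ a *maneuvering region* in either of two cases:

- $U=\mathcal F$;
- $\varepsilon$ is real analytic and $U$ is an open disk in $\mathcal F$, however small.

### A. Infinitesimal Return Maps

Let $\mathfrak g(U,h_0)$ be the set of smooth vector fields on the circle whose flows lie in the closure of $G(U,h_0)$. For a path $\gamma$ starting at $h_0$, let $P_\gamma^*K$ be the pullback of $K$ from the circle over its endpoint.

**Lemma 5** *(Two Possible Lie Algebras)* Let $\varepsilon$ be admissible, let $U$ be a maneuvering region, and let $h_0\in U$. Then $\mathfrak g(U,h_0)$ is a closed Lie algebra that contains $P_\gamma^*K$ for every path $\gamma$ in $U$ starting at $h_0$. Either $G(U,h_0)$ is dense in $\mathrm{Diff}_+(S^1)$, or
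$$\mathfrak g(U,h_0)=\operatorname{span}\{\partial_\sigma,\ \cos\sigma\,\partial_\sigma,\ \sin\sigma\,\partial_\sigma\}.\tag{8}$$

*Proof.* See Appendix E. ∎

### B. Headway Distances with Möbius Transport

To test for (8), put $f=f_{(1,0)}+if_{(0,1)}$ and
$$\Delta=(K^4f)(Kf)-(K^3f)(K^2f).$$
At a fixed robot position, $\Delta$ is a rational function of $\zeta$, even if $\varepsilon$ is merely smooth. Its poles at complex orientations constrain the Hessian of $\varepsilon$.

**Lemma 6** *(Local Rigidity)* Let $\varepsilon>0$ be smooth on an open set, with $0<\|\nabla\varepsilon\|<1$. If $\Delta=0$ there for all orientations, then locally
$$\varepsilon(x)=\sqrt{\|x-c\|^2+d^2}\tag{9}$$
for some $c\in\mathbb R^2$ and $d>0$.

*Proof.* See Appendix F. ∎

**Proposition 1** *(Dense Return Maps)* Let $\varepsilon$ be admissible and nonconstant. For every maneuvering region $U$ and every $h_0\in U$, the group $G(U,h_0)$ is $C^\infty$-dense in $\mathrm{Diff}_+(S^1)$. In particular, for the distance (1), the loops in any disk not containing the goal suffice.

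*Proof.* Suppose the group is not dense. By conjugacy and Lemma 5, (8) holds at every base point $h\in U$.

The algebra $\mathfrak g(U,h)$ contains the pullbacks of $K$ along short segments from $h$ to $h+tu$. Being closed, it contains their derivative $[H_u,K]=f_uK$ at $t=0$. Thus $f$ is a linear combination of $1$, $\cos\sigma$ and $\sin\sigma$ on each circle. It follows that $K^3f=-\lambda^2Kf$ and $K^4f=-\lambda^2K^2f$, so $\Delta=0$ whenever $h\in U$. Therefore $\Delta=0$ on $\mathcal F\times S^1$, by analytic continuation if $U$ is a disk.

Let $W$ be a component of the nonempty open set $\{x\in\mathcal F:\nabla\varepsilon\ne0\}$. By Lemma 6, (9) holds locally on $W$. Its parameters are determined by the function, so they are constant on $W$.

At a boundary point $y$ of $W$, continuity gives $\varepsilon(y)\ge d$. Hence $y\in\mathcal F$ and $\nabla\varepsilon(y)=0$, which forces $y=c$. Consequently $W=\mathbb R^2\setminus\{c\}$. But the slope of (9) tends to one at infinity, contradicting admissibility. ∎

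The uniform slope bound cannot be weakened to $\|\nabla\varepsilon\|<1$. For (9) with $c=0$, one finds $E=(\|h\|^2+d^2)/(2\,e\cdot h)$, and (3) becomes
$$\frac{d}{dt}\tan\theta=\frac{2(h_1+h_2\tan\theta)(\dot h_2-\dot h_1\tan\theta)}{\|h\|^2+d^2}.$$
This Riccati equation conserves cross-ratios of $\tan\theta$ for as long as the motions exist.

## IV. Application: Fleet Steering and Periodic Motion

In this section, we compare adaptive and fixed headway control in two tasks.

### A. Steering a Fleet with One Command

Consider identical point unicycles that share a headway point and receive the same command $\dot h$. For the distance (1), their positions lie on the Apollonius circle $\|x-h\|=\kappa\|x-x^*\|$. Uniqueness of solutions preserves their cyclic order. A fixed headway distance also preserves all their cross-ratios.

**Proposition 2** *(Exact Fleet Steering)* Let $\varepsilon$ be admissible and nonconstant, let $U$ be a maneuvering region, and let $h_0,h_0'\in U$. Let $\vartheta,\vartheta'$ be $N$-tuples of distinct orientations in the same cyclic order. Then some path in $U$ from $h_0$ to $h_0'$ transports $\vartheta$ exactly to $\vartheta'$.

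If $\varepsilon$ is analytic, then for every $\delta>0$ the loops at $h_0$ of length less than $\delta$ reach a neighborhood of $\vartheta$.

*Proof.* The closed span of the fields $P_\gamma^*K$ is invariant under $G(U,h_0)$. By Proposition 1, it is invariant under $\mathrm{Diff}_+(S^1)$. Every positive field is a constant multiple of a pullback of $K$ by a diffeomorphism, so this span contains all fields. We can therefore choose fields $Z_j=P_{\gamma_j}^*K$, $1\le j\le N$, whose value vectors $Z_j(\vartheta)\in\mathbb R^N$ are independent.

Let $R^j_t$ be the return map of the loop that follows $\gamma_j$, goes counterclockwise around a coordinate square of side $\sqrt{|t|}$, and retraces $\gamma_j$. Reverse the loop for $t<0$. Then
$$R^1_{t_1}\circ\dots\circ R^N_{t_N}(\vartheta)=\vartheta+\sum_jt_jZ_j(\vartheta)+o(\|t\|).$$
This map is continuous in $t$. By Brouwer's theorem, it sends every neighborhood of $0$ onto a set containing a neighborhood of $\vartheta$. Thus all orbits of $G(U,h_0)$ are open in the connected space of tuples with the given cyclic order, and there is only one orbit. Appending a path to $h_0'$ proves the first claim.

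For the second, take $U$ to be a disk and replace each $\gamma_j$ by $h_0+\mu(\gamma_j-h_0)$. The determinant of the $Z_j(\vartheta)$ is analytic in $\mu\in[0,1]$ and nonzero at $\mu=1$. It is therefore nonzero for arbitrarily small $\mu$, and the same construction uses short loops. ∎

This limits motion prediction. With a fixed distance, the final orientations of three robots determine those of all others, without knowledge of the path. With the distance (1), no finite number of outcomes determines more about another one than its place in the cyclic order.

### B. Periodic Headway Motion

A *patrol* is a smooth closed path $\gamma:\mathbb R/\mathbb Z\to\mathcal F$ with nonvanishing velocity, traversed repeatedly. An orbit of $P_\gamma$ of least period $q$ is a robot motion that closes after $q$ laps. It is *attracting* or *repelling* if its multiplier is respectively below or above one, and *hyperbolic* in either case.

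**Proposition 3** *(Coexisting Periodic Motions)* Let $\varepsilon$ be admissible and nonconstant. For all $k,q\ge1$, every maneuvering region contains a patrol whose return map has exactly $k$ attracting periodic orbits, each of least period $q$. This persists under small $C^1$ changes of the patrol.

*Proof.* For small $\delta>0$, the diffeomorphism $\theta\mapsto\theta+2\pi/q+\delta\sin(kq\theta)$ has exactly $k$ attracting and $k$ repelling orbits of least period $q$, and no other periodic points. The same holds for all $C^1$-close maps. Proposition 1 supplies a loop with such a return map. Approximate that loop by a patrol, with velocities close in $L^1$. ∎

These patrols may be long and intricate, and we give no bound on their length. However, adaptation already changes the behavior of nearly circular patrols.

Call a patrol *locking* if its return map has periodic points and all of them are hyperbolic. Then all but finitely many initial orientations converge exponentially to an attracting periodic motion.

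**Proposition 4** *(Generic Locking)* If $\varepsilon$ is admissible, analytic and nonconstant, locking patrols are open and dense among patrols in the $C^\infty$ topology.

*Proof.* See Appendix G. ∎

For example, apply Lemma 3 to the circles $h_0+\tau(\cos2\pi s-1,\sin2\pi s)$. For small $\tau>0$, the return map advances every orientation by an amount strictly between $0$ and $2\pi$. So neither this circle nor any nearby patrol has a one-lap response.

For a fixed distance, these return maps are elliptic Möbius maps, and none has an attracting orbit. For the distance (1), arbitrarily small smooth perturbations of the circle have attracting motions that close only after several laps.

### C. Recovering a Simple Response

One remedy is to bound the curvature of the patrol. For a constant distance and $\kappa=0$, the following is the strict-inequality case of [6, Theorem 2].

**Proposition 5** *(Unique Response to Gentle Patrols)* Let $\varepsilon$ be admissible with constant $\kappa$. Let a patrol have arc length $s$ and direction angle $\phi(s)$, with
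$$|\phi'(s)|\,\varepsilon(\gamma(s))<(1-\kappa)\sqrt{1-\kappa^2}\quad\text{for all }s.$$
Then there are exactly two periodic motions, both closing after one lap. One drives backward and is repelling. The other drives forward and attracts all remaining orientations.

*Proof.* The relative angle $\beta=\theta-\phi$ obeys $\beta'=-\sin\beta/E-\phi'$. By (2), $E|\phi'|<\sqrt{1-\kappa^2}$. Hence
$$(\cos\beta)'=\frac{\sin^2\beta}{E}+\phi'\sin\beta$$
has a positive lower bound where $|\cos\beta|\le\kappa$. By Lemma 2,
$$\frac{\partial\beta'}{\partial\beta}=-\frac{\cos\beta+(b/w)\sin\beta}{E}.$$
The inequality $a^2+b^2\le\kappa^2$ gives $|b|/w\le\kappa/\sqrt{1-\kappa^2}$. So this derivative is negative for $\cos\beta>\kappa$ and positive for $\cos\beta<-\kappa$.

Thus $P_\gamma$ contracts the arc $\cos\beta\ge\kappa$ into its interior, and $P_\gamma^{-1}$ does the same to the arc $\cos\beta\le-\kappa$. Each arc contains one fixed point. Every orientation except the second fixed point eventually enters the first arc. Finally, $v$ has the sign of $\cos\beta$. ∎

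Another remedy is to let the headway distance depend on the orientation, which is outside the scope of Proposition 1.

**Proposition 6** *(Adaptive Headway with Möbius Transport)* Let $0<\kappa<1$. For $x\ne x^*$, let $\alpha$ be the angle between $e$ and $x^*-x$, and set
$$\varepsilon(x,\theta)=\frac{\kappa\|x-x^*\|}{\kappa\cos\alpha+\sqrt{1-\kappa^2\sin^2\alpha}}.\tag{10}$$
Every headway path that avoids $x^*$ can be executed, and its transport map is Möbius. Under $\dot h=-\kappa_r(h-x^*)$ with $\kappa_r>0$, the position converges exponentially to $x^*$ from every pose with $x\ne x^*$, and $|\omega|\le\kappa_r/\kappa$.

*Proof.* Expression (10) is the positive solution of $\varepsilon=\kappa\|x+\varepsilon e-x^*\|$. Hence $E=\kappa\|h-x^*\|$ and $x=h-Ee$. By Lemma 1, applied to (1) with orientation $\theta+\pi$, this is a global change of coordinates away from the goal.

The inputs $v=e\cdot\dot h-\dot E$ and $\omega=n\cdot\dot h/E$ realize any headway velocity. Since $E$ is independent of $\theta$, (4) is a Riccati equation. The remaining claims follow from $\|x-x^*\|\le(1+\kappa)\|h-x^*\|$ and the formula for $\omega$. ∎

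## V. Conclusions

Among admissible position-dependent headway distances, only constants have Möbius return maps. All others, including the distance of [2], have dense return maps. This makes fleets with a common headway point steerable by a single command, and it allows one patrol to sustain many attracting motions. A curvature bound restores a unique attracting response. Measuring the goal distance from the headway point restores the Möbius property while keeping exact convergence.

Three questions remain open here: how long a path must be to steer $N$ robots, what happens in higher dimensions, and whether attracting motions can coexist when the goal itself moves periodically.

## Appendix: Proofs

### A. Proof of Lemma 1

Extend $\varepsilon$ by zero. For fixed $h$ and $e$, the map $x\mapsto h-\varepsilon(x)e$ is a contraction. Hence $x\mapsto x+\varepsilon(x)e$ is a bijection of the plane. It fixes every point outside $\mathcal F$, so it maps $\mathcal F$ onto itself. Its Jacobian determinant there is $w\ge1-\kappa>0$. Finally, (2) follows from $|E-\varepsilon(h)|\le\kappa\|x-h\|=\kappa E$. ∎

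### B. Proof of Lemma 2

We have $\partial_eh=we$, $\partial_nh=n+be$ and $\partial_\theta h=\varepsilon n$. Therefore $H_uh=u$, $Vh=0$ and $V\theta=1$. Also $V\varepsilon=-\varepsilon b+\varepsilon ab/w=-\varepsilon b/w$.

Both brackets annihilate $h$, so they are determined by their action on $\theta$. Using $H_u\theta=u\cdot n/\varepsilon$, we get
$$[H_1,H_2]\theta=\frac1w\,\partial_e\!\left(\frac1\varepsilon\right)+\frac1{\varepsilon^2}=\frac1{\varepsilon^2w}.$$
In the same way, $f_u=-H_u\log(\varepsilon^2w)-V(u\cdot n/\varepsilon)$. Since $\partial_ew=Q$ and $\partial_\theta w=b$,
$$H_u\log(\varepsilon^2w)=(u\cdot e)\left(\frac{2a}{\varepsilon w}+\frac{Q}{w^2}\right)+\frac{(u\cdot n)b}{\varepsilon w},$$
$$V\left(\frac{u\cdot n}{\varepsilon}\right)=-\frac{u\cdot e}{\varepsilon}+\frac{(u\cdot n)b}{\varepsilon w}.$$
Now (6) follows from $(u\cdot e)a+(u\cdot n)b=u\cdot\nabla\varepsilon$. ∎

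### C. Proof of Lemma 3

Let $\theta(s,\tau)$ solve (3) along $\gamma_\tau$ with a fixed initial value. Put $\chi=\partial_\tau\theta-n\cdot\partial_\tau\gamma/E$. Differentiating (3) in $\tau$ and using $[H_1,H_2]=K$ gives
$$\partial_s\chi=V\!\left(\frac{n\cdot\partial_s\gamma}{E}\right)\chi+\frac{\det[\partial_\tau\gamma,\partial_s\gamma]}{\varepsilon^2w}.$$
Initially $\chi=0$, so by variation of constants its final value is positive. That value is $\partial_\tau P_{\gamma_\tau}$, because the endpoint is fixed. ∎

### D. Proof of Lemma 4

Parametrize the ray by arc length $s\in[0,s_*)$. If $s_*<\infty$, then $\varepsilon(h(s))\le\kappa(s_*-s)$. Otherwise $\varepsilon(h(s))\le\varepsilon(h(0))+\kappa s$. In both cases $\int_0^{s_*}ds/\varepsilon(h(s))=\infty$.

The angle $\beta=\theta-\phi$ obeys $\beta'=-\sin\beta/E$. Away from the equilibria $0$ and $\pi$, (2) gives
$$\frac{d}{ds}\log\left|\tan\frac\beta2\right|=-\frac1E\le-\frac{1-\kappa}{\varepsilon(h(s))}.$$
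Hence $\beta\to0$. ∎

### E. Proof of Lemma 5

Write $\overline G$ for the closed group and $\mathfrak g$ for its set of vector fields.

*Step 1: $\mathfrak g$ is a closed Lie algebra.* Suppose $R_t\in\overline G$ and $R_t=\mathrm{id}+tZ+o(t)$ in every $C^r$ norm as $t\downarrow0$. Then $(R_{t/j})^j\to\exp(tZ)$ in $C^\infty$ as $j\to\infty$. Indeed, for each $r$ this is the convergence of a consistent one-step method for the differential equation that $Z$ induces on $r$-jets. Thus $Z\in\mathfrak g$.

Applied to products of flows, and to commutators of flows at time $\sqrt t$, this shows that $\mathfrak g$ is closed under sums and brackets. It is topologically closed because flows depend continuously on their generators.

By Lemma 2, following $\gamma$, going around a coordinate square of side $\sqrt t$ and retracing $\gamma$ gives the return map $\mathrm{id}+tP_\gamma^*K+O(t^{3/2})$. Hence $P_\gamma^*K\in\mathfrak g$.

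*Step 2: Fourier modes.* The constant path gives $\partial_\sigma\in\mathfrak g$. So $\overline G$ contains the rotations in $\sigma$, and $\mathfrak g$ is invariant under them. Averaging rotated copies of a field against a character shows that each of its Fourier components lies in the complexification $\mathfrak g_{\mathbb C}$.

Let $L_k=\exp(ik\sigma)\partial_\sigma$ and $S=\{k\in\mathbb Z:L_k\in\mathfrak g_{\mathbb C}\}$. Then $0\in S$ and $S=-S$. Since $[L_j,L_k]=i(k-j)L_{j+k}$, the sum of two distinct elements of $S$ lies in $S$.

If $S$ has a least positive element $m$, repeated subtraction of $m$ gives $S\subseteq m\mathbb Z$. If $S$ also contains a larger multiple of $m$, subtracting and adding $m$ gives all multiples. Thus $S$ is $\{0\}$, $\{0,\pm m\}$ or $m\mathbb Z$.

*Step 3: no hidden symmetry.* Suppose $S\subseteq m\mathbb Z$ for some $m\ge2$, which includes the case $S=\{0\}$. Let $\rho$ be rotation by $2\pi/m$ in $\sigma$ over $h_0$. Let $P_s$ be transport along the first $s$ units of a ray from $h_0$.

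The Fourier coefficients of $P_s^*K$ outside $m\mathbb Z$ vanish while the ray stays in $U$. If $U$ is a disk, they are analytic in $s$, so they vanish until the ray leaves $\mathcal F$. In either case, $\rho$ preserves $P_s^*K$ along the whole ray of Lemma 4.

Thus $P_s\rho P_s^{-1}$ preserves $K$ and has order $m$. It is therefore a rotation in $\sigma$ by a nonzero multiple of $2\pi/m$. By (7), the orientations $P_s(\theta)$ and $P_s(\rho\theta)$ always differ by at least
$$\frac{2\pi}{m}\left(\frac{1-\kappa}{1+\kappa}\right)^3.$$
This contradicts Lemma 4 when neither $\theta$ nor $\rho\theta$ is the exceptional orientation.

*Step 4: conclusion.* Either $S=\{0,\pm1\}$, which is (8), or $S=\mathbb Z$. In the second case $\mathfrak g$ contains all smooth fields. Every element of $\mathrm{Diff}_+(S^1)$ is the time-one map of a time-dependent field, obtained by interpolating linearly between its lift and the identity. Piecewise constant approximation in time shows that it lies in $\overline G$. ∎

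### F. Proof of Lemma 6

Put $z=x_1+ix_2$ and $g=\partial_z\varepsilon\ne0$. Then
$$w=1+g\zeta+\bar g\zeta^{-1},\qquad b=i(g\zeta-\bar g\zeta^{-1}),$$
$$f=\zeta\left(\frac1\varepsilon-\frac Q{w^2}\right)-\frac{4\bar g}{\varepsilon w}.\tag{11}$$
Let $\mathcal R$ be the ring of Laurent polynomials in $\zeta$ whose coefficients are smooth complex functions of $x$. For fixed $x$, an identity between elements of $\mathcal R[1/w]$ that holds on $|\zeta|=1$ is an identity of rational functions.

*Step 1: the poles at $w=0$.* By (5), $K=w^{-2}Y$, where
$$Y=\varepsilon^{-2}(w\,\partial_\theta-\varepsilon w\,\partial_n+\varepsilon b\,\partial_e)$$
is a derivation of $\mathcal R$. Modulo $w$, we have $Yw\equiv bQ/\varepsilon$ and $w^2f\equiv-\zeta Q$. For $A\in\mathcal R$,
$$K(Aw^{-j})=(w\,YA-jA\,Yw)\,w^{-j-3}.$$
Induction gives
$$w^{2+3j}K^jf\equiv-c_j\,\zeta Q\,(bQ/\varepsilon)^j,\qquad(c_1,c_2,c_3,c_4)=(-2,10,-80,880).$$
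Therefore
$$w^{19}\Delta\equiv-960\,\zeta^2Q^7(b/\varepsilon)^5\pmod w.$$
At a complex root of $w$ we have $a=-1$, so $b^2=\|\nabla\varepsilon\|^2-1\ne0$. Hence $Q$ vanishes at that root.

At a given point, choose axes such that $\nabla\varepsilon=(\ell,0)$, with $0<\ell<1$. The roots of $w$ correspond to $e=(-1,\pm i\sqrt{1-\ell^2})/\ell$. Thus $Q=0$ reads
$$\varepsilon_{11}-(1-\ell^2)\varepsilon_{22}\mp2i\sqrt{1-\ell^2}\,\varepsilon_{12}=0.$$
So $\nabla^2\varepsilon$ is a scalar multiple of $I-\nabla\varepsilon\nabla\varepsilon^{\mathrm T}$.

*Step 2: integration.* This condition says that the graph of $\varepsilon$ is totally umbilic in Minkowski space, and we integrate it by the classical argument. The map $\xi=\nabla\varepsilon/\sqrt{1-\|\nabla\varepsilon\|^2}$ has Jacobian matrix
$$(1-\|\nabla\varepsilon\|^2)^{-1/2}\,(I-\nabla\varepsilon\nabla\varepsilon^{\mathrm T})^{-1}\,\nabla^2\varepsilon=k(x)I$$
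for a scalar function $k$. Equality of mixed partial derivatives makes $k$ locally constant.

If $k=0$, then $\varepsilon$ is affine. Otherwise $\xi=k(x-c)$ for some $c$. Integrating $\nabla\varepsilon=\xi/\sqrt{1+\|\xi\|^2}$ then gives
$$\varepsilon=\varepsilon_0+r,\qquad r^2=\|x-c\|^2+k^{-2},\tag{12}$$
with $\varepsilon_0$ constant.

*Step 3: the expansion at $\zeta=\infty$.* Since $g\ne0$, elements of $\mathcal R[1/w]$ have Laurent expansions at infinity that can be differentiated termwise. From (5),
$$Kz=\frac{-i(\zeta+2\bar g)}{\varepsilon w^2},\qquad K\bar z=\frac{i(\zeta^{-1}+2g)}{\varepsilon w^2}.$$
Also $K(\varepsilon\zeta)=-Kz$, because $h=z+\varepsilon\zeta$. Put $D=g^{-2}\partial_z$. For any smooth $B(x)$ and integer $j$, these formulas give
$$K\big(B\,(\varepsilon\zeta)^j\big)=-i\,(DB)\,(\varepsilon\zeta)^{j-1}+O(\zeta^{j-2}).$$
Since $Q=(\partial_zg)\zeta^2+O(1)$, (11) gives $f=F\varepsilon\zeta+O(1)$, where
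$$F=\frac1{\varepsilon^2}-\frac{\partial_zg}{\varepsilon g^2}.$$
The leading coefficient of the identity $\Delta=0$ is therefore
$$(D^4F)(DF)-(D^3F)(D^2F)=0.\tag{13}$$

If $\varepsilon$ is affine, then $F=\varepsilon^{-2}$ and $D$ acts as $g^{-1}\,d/d\varepsilon$. The left side of (13) is $-96g^{-5}\varepsilon^{-9}\ne0$, so this case is impossible.

In case (12), $g=(\bar z-\bar c)/(2r)$ and $\partial_zg=-g^2/r$. Hence
$$F=\frac1{\varepsilon^2}+\frac1{\varepsilon(\varepsilon-\varepsilon_0)}.$$
On functions of $\varepsilon$, the operator $D$ acts as $2(\bar z-\bar c)^{-1}D_0$, where $D_0=(\varepsilon-\varepsilon_0)\,d/d\varepsilon$. The prefactor commutes with $\partial_z$, so (13) holds with $D_0$ in place of $D$.

This is an identity of rational functions of $\varepsilon$ on an interval, and so it holds identically. If $\varepsilon_0\ne0$, its left side has the nonzero leading term $96\varepsilon_0^5\varepsilon^{-9}$ at $\varepsilon=0$. Thus $\varepsilon_0=0$, and positivity of $\varepsilon$ gives (9). ∎

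### G. Proof of Proposition 4

We use the following standard facts about orientation-preserving circle homeomorphisms [11, Section 11.1]:

- The rotation number is continuous, and is rational exactly when a periodic point exists.
- If it equals $p/q$ in lowest terms, all periodic points have least period $q$.
- In a strictly increasing family, it is strictly increasing wherever it is irrational.

Openness follows because hyperbolic periodic points persist, and a small $C^1$ perturbation creates no other fixed points of $P_\gamma^q$.

For density, fix a patrol $\gamma$. Let $\nu$ be its right-pointing unit normal multiplied by a nonzero, nonnegative bump function supported in $(1/3,2/3)$. By Lemma 3, the return maps of $\gamma+\tau\nu$ have positive $\tau$-derivative on some interval $|\tau|\le\tau_0$. After an arbitrarily small perturbation, we may therefore assume that $P=P_\gamma$ has rotation number $p/q$ in lowest terms.

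For nearby closed paths $\eta$, use continuously chosen lifts to define
$$\Phi(\eta,\theta)=P_\eta^q(\theta)-\theta-2\pi p.$$

*Case 1: $\Phi(\gamma,\cdot)$ is not identically zero.* It has a zero and a nonzero value, and $\partial_\tau\Phi(\gamma+\tau\nu,\theta)>0$. Hence $\Phi(\gamma+\tau\nu,\cdot)$ changes sign for all small $\tau$ of one sign.

Its zero set in the $(\tau,\theta)$ cylinder is a smooth curve. By Sard's theorem, almost every $\tau$ is a regular value of the projection of this curve. For such $\tau$, all zeros in $\theta$ are simple. This gives locking patrols arbitrarily close to $\gamma$.

*Case 2: $P^q$ is the identity.* Choose $\theta_0,\theta_1$ on different orbits of $P$. By Proposition 2, there are arbitrarily short loops at $\gamma(0)$ whose return map $R$ moves $\theta_1$ and fixes the other $2q-1$ points of these two orbits. Then $(P\circ R)^q$ fixes $\theta_0$ and moves $P\theta_1$.

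Let $\tilde\gamma$ follow such a loop and then $\gamma$. Allowing stops, parametrize it as a smooth periodic path that agrees with $\gamma$ at $s=0$ and outside a small neighborhood of $s=0$. We can make $\|\dot{\tilde\gamma}-\dot\gamma\|_{L^1}$ as small as we wish. Consider
$$\gamma_{\mu,\tau}=\gamma+\mu(\tilde\gamma-\gamma)+\tau\nu,\qquad0\le\mu\le1,\quad|\tau|\le\tau_0.$$
If that norm is small enough, these paths lie in $\mathcal F$, and $\Phi(\gamma_{\mu,\pm\tau_0},\theta_0)$ has sign $\pm$ for all $\mu$. Lemma 3 still gives $\partial_\tau\Phi>0$.

The equation $\Phi(\gamma_{\mu,\tau},\theta_0)=0$ thus has a unique solution $\tau(\mu)$, which is analytic on $[0,1]$. We have $\tau(0)=0$. We also have $\tau(1)=0$, because $\Phi(\tilde\gamma,\theta_0)$ is both small and a multiple of $2\pi$.

The analytic function $\mu\mapsto\Phi(\gamma_{\mu,\tau(\mu)},P\theta_1)$ is nonzero at $\mu=1$, and hence at arbitrarily small $\mu>0$. Since $\tilde\gamma$ is now fixed, $\gamma_{\mu,\tau(\mu)}\to\gamma$ in $C^\infty$ as $\mu\to0$. So there are patrols arbitrarily close to $\gamma$ for which $\Phi$ vanishes at $\theta_0$ but not identically. Case 1 applies to them. ∎
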